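\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\epf}{\hfill\#\medskip}

\begin{document}
\title{\bf Quenching Time Optimal Control for a Coupled Parabolic System: Logarithmic Rates Caused by Unequal Diffusivities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} This paper concerns the fastest way to quench the system
$$\partial_ty_1-d_1\Delta y_1=(1-y_2)^{-1}+u_1,\qquad \partial_ty_2-d_2\Delta y_2=(1-y_1)^{-1}+u_2$$
in a smooth bounded domain of $\R^n$, with zero boundary values. The controls act on a subdomain and lie in a ball of a Sobolev space of order greater than $n/2+6$. We assume that quenching is possible. The initial state is a subsolution, for instance zero; for other initial states we exclude a null set of control bounds. We prove that every optimal state quenches at exactly one point $a$, and that for some $\kappa>0$
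$$1-y_{1,2}(a,t)\sim\kappa^{\pm1}\sqrt{2(T-t)}\;|\log(T-t)|^{\pm\frac n2\frac{d_1-d_2}{d_1+d_2}}$$
at the quenching time $T$. Thus the two gaps, which stay comparable in the absence of diffusion, do so only if $d_1=d_2$. Otherwise the quenching is of type II. We also obtain the space-time profile and Pontryagin's maximum principle. The same law holds without control when the solution starting from zero in a ball quenches. In a general domain without control, it holds for that solution at each quenching point, with $n$ replaced by an integer between $0$ and $n$.

\medskip
{\bf Key Words.} quenching time, optimal control, parabolic system, unequal diffusivities, type II singularity

\medskip
{\bf AMS subject classifications.} 49K20, 35K57, 35B44, 35B40

\section{Introduction}

We study how a coupled parabolic system quenches when a control makes it quench as early as possible. We begin with the notation. Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with $C^\infty$ boundary. Let $\omega$ be a nonempty open set with $\overline\omega\subset\Omega$. Fix $d_1,d_2>0$ and put
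$$\bar d=\frac{d_1+d_2}2,\qquad \gamma=\frac{d_1-d_2}{d_1+d_2}.$$
We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)^2$, and $C_0(\Omega)$ for the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. Inequalities between vectors are componentwise, $\one=(1,1)$, and $i'=3-i$ for $i=1,2$.

Fix an integer $\ell>n/2+6$ and let $U=H^\ell_0(\omega)^2$. Its elements are extended by zero, so that $U\subset C^6(\overline\Omega)^2$. For $\rho\ge0$ set
$$\mathcal U_\rho=\{u:(0,\infty)\to U \text{ measurable};\ \|u(t)\|_U\le\rho\text{ for a.e. }t\}.$$
The controlled system is
\begin{equation}\label{sys}
\partial_ty_i-d_i\Delta y_i=\frac1{1-y_{i'}}+u_i\ \text{ in }\Omega\quad(i=1,2),\qquad y|_{\partial\Omega}=0,\qquad y(0)=y^0,
\end{equation}
where $y^0\in C_0(\Omega)^2$ and $y^0<\one$. It has a unique solution $y<\one$ on a maximal interval $[0,T_q(u))$. If $T=T_q(u)$ is finite, the quenching set
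$$\Sq=\Big\{a\in\overline\Omega;\ \limsup_{(x,t)\to(a,T)}\max\{y_1,y_2\}(x,t)=1\Big\}$$
is nonempty and compact. We consider the problem
$$(P)_\rho\qquad t^*(\rho)=\inf_{u\in\mathcal U_\rho}T_q(u).$$
If $t^*(\rho)<\infty$, the infimum is attained (Lemma \ref{exist}). A minimizer is called an optimal control, and its solution an optimal state. For $\rho=0$ the optimal state is simply the uncontrolled solution.

Our hypothesis is the following.

\medskip
\noindent{\bf (H)} {\it $t^*(\rho)<\infty$, and at least one of these two conditions holds:

{\rm(H1)} $y^0\in C^2(\overline\Omega)^2$ and $d_i\Delta y_i^0+(1-y^0_{i'})^{-1}\ge0$ for $i=1,2$;

{\rm(H2)} $\rho>0$ and $t^*(\cdot)$ is differentiable at $\rho$.}

\medskip
The state $y^0=0$ satisfies (H1). For this state, $t^*(\rho)$ is finite if $\rho$ is large. It is finite for all $\rho\ge0$ if $\lambda_1(\Omega)\min\{d_1,d_2\}<1$, as one sees by testing with the first Dirichlet eigenfunction. For an arbitrary $y^0$, the function $t^*$ is monotone, so (H2) holds at almost every $\rho$ where $t^*$ is finite.

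There are three results, and the third is the main one. We write
$$T=t^*(\rho),\qquad \tau=T-t,\qquad s=-\log\tau,\qquad v_i=1-y_i.$$

\begin{theorem}\label{T1}
Let $\rho\ge0$, assume {\rm(H)}, and let $y$ be an optimal state. Then $\Sq\subset\Omega$. For each $a\in\Sq$ there are a number $\kappa>0$ and an orthogonal projection $P$ of $\R^n$, of rank $m\in\{0,\dots,n\}$, such that
\begin{align}
(v_1v_2)(a+\sqrt\tau\,\xi,t)&=2\tau\Big[1+\frac1s\Big(\frac{|P\xi|^2}{d_1+d_2}-m\Big)+O(s^{-3/2})\Big],\label{prod}\\
(v_1/v_2)(a+\sqrt\tau\,\xi,t)&=\kappa^2s^{m\gamma}\big[1+O(s^{-1/2})\big]\label{ratio}
\end{align}
as $t\to T$, uniformly for bounded $\xi$. In particular, both components quench at $a$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\rho>0$, assume {\rm(H)}, and let $u$ be an optimal control with state $y$. Then $\Sq$ consists of one point $a$. There is a function $\psi$, positive in $\Omega\times[0,T)$, such that
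\begin{gather}
-\partial_t\psi_i-d_i\Delta\psi_i=\frac{\psi_{i'}}{(1-y_i)^2}\ \text{ in }\Omega\times(0,T),\qquad\psi|_{\partial\Omega}=0,\label{adj}\\
\langle\psi(t),u(t)\rangle=\max_{\|h\|_U\le\rho}\langle\psi(t),h\rangle\quad\text{for a.e. }t\in(0,T).\label{max}
\end{gather}
Every solution of \eqref{adj}--\eqref{max} is a multiple of $\psi$. Moreover, $\|u(t)\|_U=\rho$ for a.e.\ $t<T$. For $t$ near $T$,
\begin{equation}\label{trans}
c\,v_{i'}(a,t)\le\|\psi_i(t)\|_{L^1(\Omega)}\le C\,v_{i'}(a,t)
\end{equation}
with positive constants $c,C$, so that $\psi(t)\to0$ in $L^1$.
\end{theorem}

\begin{theorem}\label{T3}
Assume {\rm(H)} and one of the following:

{\rm(i)} $\rho>0$;

{\rm(ii)} $\rho=0$, $\Omega$ is a ball, and $y^0_1,y^0_2$ are radial and nonincreasing.

\noindent Then every optimal state has exactly one quenching point $a$, and $P=I$ there. As $(x,t)\to(a,T)$ with $t<T$,
\begin{equation}\label{profile}
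v_1\sim\kappa\sqrt{2\Theta}\,|\log\Theta|^{n\gamma/2},\qquad
v_2\sim\kappa^{-1}\sqrt{2\Theta}\,|\log\Theta|^{-n\gamma/2},
\end{equation}
where
$$\Theta(x,t)=T-t+\frac{|x-a|^2}{2(d_1+d_2)\,\big|\log|x-a|\big|}.$$
\end{theorem}

In the situation of Theorem \ref{T3}, the supremum of the reaction terms is of order $\tau^{-1/2}|\log\tau|^{n|\gamma|/2}$. The self-similar rate is $\tau^{-1/2}$. So the quenching is of type II whenever $d_1\ne d_2$, and the exponent varies continuously with $d_1/d_2$. At time $T$ the two gaps are of order $|x-a|\,|\log|x-a||^{(-1\pm n\gamma)/2}$. For $n\ge2$, the first one has infinite slope at $a$ exactly when $d_1/d_2>(n+1)/(n-1)$.

Ranks below $n$ do occur without control. By Lemma \ref{prof}, a point with $m=n$ is isolated in $\Sq$. If the uncontrolled solution starting from zero quenches in an annulus, with $n\ge2$, symmetry therefore forces $m<n$. For $d_1\ne d_2$, an arbitrarily weak optimal control then changes the quenching rate.

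Quenching goes back to Kawarada \cite{Ka}. Lin \cite{Lin} introduced the minimal quenching time problem for three planar vector fields, following the work \cite{LW1} on blowup time, and asked for an extension to parabolic equations. System \eqref{sys} is the parabolic version of the third field, the one for which the arXiv version of \cite{Lin} leaves the maximum principle open. The treatment of that field rests on the fact that $v_1/v_2$ stays between two positive constants \cite[proof of Lemma 2.2.3]{Lin}. Under (H), and for $\rho>0$, Theorem \ref{T3} shows that this fact survives along optimal states if and only if $d_1=d_2$. More general ordinary differential equations are treated in \cite{LWX,LoW}. For the control of blowup in heat equations, see \cite{LW2,LS}.

For equal diffusivities and no control, simultaneous quenching was studied by de Pablo, Quir\'os and Rossi \cite{PQR} and by Zheng and Wang \cite{ZW}. For our nonlinearity, the rate found in \cite{PQR} on an interval is $\tau^{1/2}$ for both components. Scalar quenching profiles are described in \cite{FG,MZ,LN}.

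With unequal diffusivities, the weighted energy and the Liouville theorems of the scalar theory are not available. For blowup systems of this kind, Deng \cite{De} and Souplet and Tayachi \cite{ST} proved rate estimates for monotone solutions, and \cite{ST} proves single-point blowup for radial ones. Ghoul, Nguyen and Zaag \cite{GNZ} constructed type I solutions with a prescribed profile. We know of no earlier quenching rate that depends on $d_1/d_2$.

The logarithm has a simple source. Without control, the equations are invariant under $(v_1,v_2)\mapsto(\lambda v_1,v_2/\lambda)$, and
$$\partial_t\log(v_1/v_2)=d_1\Delta v_1/v_1-d_2\Delta v_2/v_2 .$$
At a quenching point, both quotients $\Delta v_i/v_i$ turn out to be close to $m/((d_1+d_2)\tau|\log\tau|)$. For $m\ge1$ this just fails to be integrable. A similar drift along a symmetry produces the logarithmic phase in the Ginzburg--Landau blowup solutions of Masmoudi and Zaag \cite{MaZ}.

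The proofs proceed as follows. First, optimality and convexity bound a positive solution of the linearized system from above. A comparison in the spirit of \cite{FM,De,ST} bounds it from below, and this gives $v_1v_2\ge c\tau$. Next we construct an adjoint state that concentrates at a given quenching point. Its pairing with $\Delta v$ replaces the missing energy. We then derive a matrix Riccati equation for the Hessian of $\log(v_1v_2)$. Such equations are classical for scalar blowup \cite{FK,FL,Ve}. We use Taylor coefficients at the singular point, as in \cite{HNW}, instead of spectral projections. Finally, the first order optimality condition excludes a second quenching point, and the second order condition excludes $m<n$. The passage to \eqref{profile} uses the change of center of Herrero and Vel\'azquez \cite{HV}.

Our method needs controls that are smooth in $x$ and act on both equations. We do not know whether the null set of bounds excluded by (H2) is really exceptional.

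Section 2 contains the preliminary lemmas. Sections 3, 4 and 5 prove Theorems \ref{T1}, \ref{T2} and \ref{T3}, respectively.

\section{Preliminary Lemmas}

We use the maximum principle for cooperative systems and the local $W^{2,1}_p$ estimates \cite{Li} without further comment. On compact subintervals of $(0,T_q)$, the solution is smooth near $\partial\Omega$, and its spatial derivatives of order at most $6$ belong to $W^{2,1}_p$ for every $p<\infty$. This justifies the differentiations below. Differential equations in time hold almost everywhere. The positive constants $c,C$ may depend on the solution and may change from line to line.

\subsection{Existence and comparison with the linearized system}

\begin{lemma}\label{exist}
If $t^*(\rho)<\infty$, then $(P)_\rho$ has an optimal control.
\end{lemma}

\pf A minimizing sequence $u^k$ has a subsequence converging weakly star to some $u\in\mathcal U_\rho$. Suppose that $t^*(\rho)<t'<T_q(u)$. The heat potentials of $u^k-u$ are bounded in a H\"older space on $\overline\Omega\times[0,t']$ and tend weakly to zero. Hence they tend to zero uniformly. Gronwall's inequality gives $T_q(u^k)>t'$ for large $k$, a contradiction.\epf

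From now on (H) holds, $u$ is an optimal control, and $y$ is its state. Then $0<v_i\le C$ and
$$\partial_tv_i-d_i\Delta v_i=-1/v_{i'}-u_i.$$
The linearized operator
$$(Lz)_i=\partial_tz_i-d_i\Delta z_i-z_{i'}/v_{i'}^2$$
is cooperative, and \eqref{adj} reads $L^*\psi=0$. Let $\tilde y$ solve \eqref{sys} with a control $\tilde u$ and any initial state. While both solutions exist, $w=\tilde y-y$ satisfies
\begin{equation}\label{convex}
w<v,\qquad Lw=\mathcal R(w)+\tilde u-u,\qquad \mathcal R(w)_i=\frac{w_{i'}^2}{v_{i'}^2(v_{i'}-w_{i'})}\ge0 .
\end{equation}

\begin{lemma}\label{normal}
There are $t_1\in(0,T)$ and a solution $z$ of $Lz=0$ on $[t_1,T)$ which is positive in $\Omega$, vanishes on $\partial\Omega$, and satisfies $z\le Cv/\tau$.
\end{lemma}

\pf Choose $\bar u\in U$ with $\bar u\ge0$ and $\|\bar u\|_U=1$. Let $\theta>0$ be small.

{\it Case 1. {\rm(H1)} holds.} Put $G_i=d_i\Delta y_i^0+(1-y^0_{i'})^{-1}+\rho\bar u_i\ge0$. Then $G\not\equiv0$; for $\rho=0$ this is because $T<\infty$. Let $\bar y$ be the state for the constant control $\rho\bar u$. By comparison with the Dirichlet heat semigroups,
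$$\bar y_i(\theta)-y_i^0\ge\int_0^\theta e^{td_i\Delta}G_i\,dt\ge\theta\varphi_i$$
for a fixed nonzero $\varphi\ge0$ in $C_c^\infty(\Omega)^2$. Now use the control $\rho\bar u$ on $(0,\theta)$ and $u(\cdot-\theta)$ afterwards. By optimality, its state exists on $[0,T)$. Let $\tilde y(t)$ be the value of this state at time $t+\theta$. Let $z$ solve $Lz=0$ with $z(0)=\varphi$ and zero boundary values. Then \eqref{convex} gives $\theta z\le\tilde y-y<v$ for $t<T-\theta$.

{\it Case 2. {\rm(H2)} holds.} The control $u+\theta\bar u1_{(0,T/2)}$ belongs to $\mathcal U_{\rho+\theta}$, so its state exists on $[0,T-C\theta)$. Let $z$ solve $Lz=\bar u1_{(0,T/2)}$ with zero initial and boundary values. Then \eqref{convex} gives $\theta z<v$ for $t<T-C\theta$.

In both cases $z>0$ by the strong maximum principle. For $t$ near $T$, take $\theta$ to be a small multiple of $\tau$.\epf

Let $Z$ solve $LZ=0$ in $\Omega\times(t_1,T)$, with $Z=\one$ on the parabolic boundary. Then $Z\ge\one$.

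\begin{lemma}\label{ZL}
In $\Omega\times[t_1,T)$ we have
\begin{equation}\label{Z}
c/v_{i'}\le Z_i\le Cv_i/\tau,\qquad\text{and hence}\qquad v_1v_2\ge c\tau .
\end{equation}
\end{lemma}

\pf We have $L(v-\frac12\one)_i=\frac12v_{i'}^{-2}-2v_{i'}^{-1}-u_i\ge-C_1$. Choose $t_2\in(t_1,T)$ with $C_1(T-t_2)\le1/8$. For $K>0$, the function
$$v-\tfrac12\one+C_1(t-t_2)Z+Kz-\tfrac14Z$$
is a supersolution for $L$ on $[t_2,T)$, and it is at least $1/4$ on $\partial\Omega$. For large $K$ it is nonnegative at $t_2$. Hence $Z\le8(v+Kz)\le Cv/\tau$.

For the lower bound, put $F_i=1/v_{i'}-d_i\Delta v_i=-\partial_tv_i-u_i$. For any unit vector $e$,
\begin{equation}\label{sub}
(L\partial_e^2v)_i=-\frac{2(\partial_ev_{i'})^2}{v_{i'}^3}-\partial_e^2u_i,\qquad
(LF)_i=\frac{u_{i'}}{v_{i'}^2}+d_i\Delta u_i,\qquad (L\one)_i=-\frac1{v_{i'}^2}.
\end{equation}
Recall that $v$ is bounded above. So $\partial_e^2v+C_2\one$, $\Delta v+C_2\one$ and $F+C_2\one$ are subsolutions if $C_2$ is large. On $\partial\Omega$ we have $F=0$ and $d_i\Delta v_i=1$. Therefore
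\begin{equation}\label{lap}
\Delta v+C_2\one\le C_3Z,\qquad F+C_2\one\le C_3Z
\end{equation}
for some $C_3$. It follows that $1/v_{i'}=F_i+d_i\Delta v_i\le CZ_i$.\epf

\subsection{The quenching set and estimate of the quenching rate}

The similarity variables centered at a point $x_0$ are $\xi=(x-x_0)/\sqrt\tau$ and $s$. Put
$$\A_i=d_i\Delta_\xi-\tfrac12\xi\cdot\nabla_\xi,\qquad B_R=\{|\xi|<R\},\qquad\Gamma_R=(1-|\xi|^2/R^2)_+^2 .$$
Let $\Delta_N$ be the radial Laplacian in dimension $N$. For $R^2\ge8d_iN$, a computation gives
\begin{equation}\label{bump}
d_i\Delta_N\Gamma_R-\tfrac14\xi\cdot\nabla\Gamma_R\ge R^{-2}(|\xi|^2-4d_iN)\Gamma_R^{1/2}\ge-8d_iNR^{-2}\Gamma_R .
\end{equation}
Note also that $\xi\cdot\nabla\Gamma_R\le0$.

Let $\underline v_i=\min\{v_i,1\}$ in $\Omega$ and $\underline v_i=1$ outside $\Omega$. We have
\begin{equation}\label{pot}
|\partial_tv_i-d_i\Delta v_i|\le\frac{C_4}{v_1v_2}\,v_i
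\end{equation}
for some $C_4$. Hence $\partial_t\underline v_i-d_i\Delta\underline v_i\ge-Q\underline v_i$ weakly in $\R^n$, where $Q=C_4/(\underline v_1\underline v_2)$. By \eqref{Z}, $\tau Q\le C$. Comparison with the heat kernel gives, in similarity variables with any center,
\begin{equation}\label{spread}
\inf_{B_R}\underline v_i(s')\ge c_R\inf_{B'}\underline v_i(s)\qquad\text{for }s+1\le s'\le s+2 .
\end{equation}
Here $B'$ is any ball of radius $1/2$ contained in $B_1$.

\begin{lemma}\label{noq}
There are constants $\Lambda_0,C$ with the following property. Let $t_0\in[t_1,T)$, $\tau_0=T-t_0$, $x_0\in\R^n$ and $\Lambda\ge\Lambda_0$. If
\begin{equation}\label{big}
\inf_{B(x_0,\sqrt{\tau_0})}\underline v_1(t_0)\cdot\inf_{B(x_0,\sqrt{\tau_0})}\underline v_2(t_0)\ge\Lambda\tau_0,
\end{equation}
then $Q(x_0,t)\le C\Lambda^{-1}(\tau_0\tau)^{-1/2}$ for $\tau\le\tau_0/e$. If \eqref{big} holds for all $x_0$ near a point $a$, then $a\notin\Sq$.
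\end{lemma}

\pf Use similarity variables centered at $x_0$. Let $s_0=-\log\tau_0$, and let $m_1,m_2$ be the two infima. By \eqref{bump}, we can fix $R\ge2$ with $\A_i\Gamma_R\ge-\Gamma_R/8$. By \eqref{spread}, $\underline v_i\ge cm_i$ on $B_R\times[s_0+1,s_0+2]$.

Suppose that $\tau Q\le1/8$ on $B_R\times[s_0+1,s_1]$. Comparison gives $\underline v_i\ge cm_ie^{-(s-s_0)/4}\Gamma_R$ there. Applying \eqref{spread} again, we find
$$\underline v_i\ge cm_ie^{-(s-s_0)/4},\qquad \tau Q\le C\Lambda^{-1}e^{-(s-s_0)/2}\qquad\text{on }B_R\times[s_0+1,s_1+1].$$
The constants do not depend on $s_1$. If $\Lambda_0$ is large, induction gives these bounds for all $s\ge s_0+1$. This proves the first claim.

In the second claim, $Q$ is bounded near $a$ by an integrable function $q(t)$. Then $\underline v_i\exp(\int^tq)$ is a positive supersolution of a heat equation near $a$. So it is bounded below near $a$ up to time $T$.\epf

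\begin{lemma}\label{der}
We have $\Sq\subset\Omega$. For $t\in[t_1,T)$,
\begin{equation}\label{logb}
|D^k\log v_i|\le C\tau^{-k/2}\ \text{ in }\Omega\quad(1\le k\le7),\qquad (v_1v_2)(a,t)\le C\tau\quad(a\in\Sq).
\end{equation}
\end{lemma}

\pf Let $a\in\partial\Omega$. For small $\tau$ we can take $B'$ in \eqref{spread} outside the rescaled domain. So $\underline v_i\ge c$ on $B(a,2\sqrt\tau)$, and Lemma \ref{noq} gives $a\notin\Sq$. Consequently all derivatives of $\log v_i$ are bounded near $\partial\Omega\times[t_1,T)$.

We can now compare the subsolution $\partial_e^2v+C_2\one$ with $Z$. This gives $\partial_e^2v_i\le Cv_i/\tau$, uniformly in $e$. At an interior maximum of $\partial_e\log v_i(\cdot,t)$ we have $\partial_e^2\log v_i=0$, and hence
$$(\partial_e\log v_i)^2=\partial_e^2v_i/v_i\le C/\tau .$$
This proves the case $k=1$.

The functions $l_i=\log v_i$ satisfy
$$\partial_tl_i-d_i\Delta l_i=d_i|\nabla l_i|^2-e^{-l_1-l_2}-u_ie^{-l_i}.$$
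The quantities $\sqrt\tau\nabla l_i$, $\tau e^{-l_1-l_2}$ and $\tau e^{-l_i}$ are bounded. Differentiate the equation up to six times, and apply the interior estimates successively on cylinders of radius comparable to $\sqrt\tau$. This gives the cases $k=2,\dots,7$.

Finally, suppose that $(v_1v_2)(a,t_0)/\tau_0$ is large for some $t_0$ near $T$. By the case $k=1$, \eqref{big} holds for all $x_0\in B(a,\sqrt{\tau_0})$. So $a\notin\Sq$.\epf

\subsection{The adjoint state of a quenching point}

Fix $a\in\Sq$ and use similarity variables centered at $a$. Define the following functions of $(\xi,s)$:
$$\phi_i=\log\frac{v_i}{\sqrt{2\tau}},\qquad\sigma=\phi_1+\phi_2,\qquad E=\frac\tau{v_1v_2}=\tfrac12e^{-\sigma},\qquad g_i=\frac{\tau u_i}{v_i}=Eu_iv_{i'}.$$
They satisfy
\begin{equation}\label{phi}
\partial_s\phi_i=\A_i\phi_i+d_i|\nabla\phi_i|^2+\tfrac12-E-g_i .
\end{equation}
By \eqref{Z} and \eqref{logb},
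\begin{equation}\label{bounds}
|D^k\phi|\le C\ \ (1\le k\le7),\qquad ce^{-C|\xi|}\le E\le C,\qquad|D^kg_i|\le Cv_{i'}\ \ (0\le k\le6).
\end{equation}
Introduce the cooperative operator
$$(\M r)_i=\partial_sr_i-\A_ir_i-2d_i\nabla\phi_i\cdot\nabla r_i-E(r_1+r_2).$$
It is related to $L$ as follows:
\begin{equation}\label{LM}
\tau(Lw)_i=v_i\big[(\M r)_i-g_ir_i\big]\qquad\text{if }w_i=v_ir_i .
\end{equation}
Let $[\xi]=(1+|\xi|^2)^{1/2}$ and $H_\epsilon=e^{\epsilon[\xi]}$. Since $\nabla\phi$ is bounded, there is $C_5$ such that for all $\epsilon>0$
\begin{equation}\label{weight}
\M(H_\epsilon\one)\ge\Big(\frac\epsilon2[\xi]-C_5(\epsilon+\epsilon^2)-2E\Big)H_\epsilon\one .
\end{equation}

\begin{lemma}\label{mult}
There is a positive solution $\psi=\psi^a$ of \eqref{adj} with the following properties. The measures $\psi(t)\cdot Z(t)\,dx$ converge weakly to $\delta_a$ as $t\to T$. For all $\epsilon,R>0$, the functions $\pi_i(\xi,s)=\tau^{n/2-1}\psi_iv_i$ satisfy
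\begin{equation}\label{pi}
\int\pi_iH_\epsilon\,d\xi\le C_\epsilon,\qquad\pi_i\ge c_R\ \text{ on }B_R\text{ for large }s.
\end{equation}
Moreover, \eqref{trans} holds.
\end{lemma}

\pf If $\psi\ge0$ solves \eqref{adj}, Green's formula gives
\begin{equation}\label{green}
\frac d{dt}\langle\psi,w\rangle=\langle\psi,Lw\rangle+\sum_id_i\int_{\partial\Omega}w_i|\nabla\psi_i| .
\end{equation}
For $t'$ near $T$, solve \eqref{adj} backward from $t'$. Take smooth nonnegative final data, supported in $\{|\xi|\le1\}$, with $\langle\psi(t'),Z(t')\rangle=1$. Put $\Phi=\sum_id_i\int_{\partial\Omega}|\nabla\psi_i|$. By \eqref{green},
$$\langle\psi(t),Z(t)\rangle=1-\int_t^{t'}\Phi\,dt\le1 .$$

Let $w=vH_\epsilon/\tau$ and $I=\langle\psi,w\rangle$. By \eqref{Z} and \eqref{bounds}, $w\le C_{R,\epsilon}Z$ on each $B_R$. In particular $I(t')\le C_\epsilon$. By \eqref{LM} and \eqref{weight},
$$\tau Lw\ge(\tfrac\epsilon2[\xi]-C_\epsilon)w\ge w-C_\epsilon Z .$$
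Also $\tau w\ge\one$ on $\partial\Omega$. So \eqref{green} yields $dI/ds\ge I-C_\epsilon+\Phi$. Multiply by $e^{-s}$ and integrate. We obtain
$$\tau I(t)+\int_t^{t'}\Phi\,dt\le C_\epsilon\tau\qquad(t_1\le t\le t'),$$
with $C_\epsilon$ independent of $t'$.

Since $Z\ge\one$, these solutions are bounded in $L^1(\Omega)$. By parabolic smoothing, they converge along a sequence $t'\to T$, locally uniformly in $\overline\Omega\times[0,T)$. The limit $\psi\ge0$ solves \eqref{adj}, satisfies $1-C\tau\le\langle\psi,Z\rangle\le1$, and obeys the first bound in \eqref{pi}. It is positive by the strong maximum principle. As $Z\le Cv/\tau$, it follows that $\psi\cdot Z\,dx\to\delta_a$. It also follows that $\int_{B_{R_0}}(\pi_1+\pi_2)\,d\xi\ge c$ for some $R_0$ and all large $s$.

The products $p_i=\psi_iv_i$ solve
$$-\partial_tp_i=d_i\Delta p_i-2d_i\operatorname{div}(p_i\nabla\log v_i)+\frac{p_1+p_2}{v_1v_2}+\frac{u_i}{v_i}p_i .$$
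Let $R\ge R_0$, and rescale $B(a,3R\sqrt\tau)\times[t,t+\frac34\tau]$ to unit size. By \eqref{bounds}, the coefficients are bounded and the coupling coefficient is bounded below, uniformly in $t$. The Dirichlet Green functions of the two scalar operators are then bounded below at interior points and separated times \cite{Ar}. One of the $p_i$ has mass at least $c\tau$ in $B(a,R_0\sqrt\tau)$ at time $t+\frac34\tau$. So it is at least $c_R\tau^{1-n/2}$ on $B(a,R\sqrt\tau)\times[t,t+\frac12\tau]$. Duhamel's formula gives the same bound for the other component at time $t$. This proves \eqref{pi}.

Finally, $v_i(x,t)/v_i(a,t)$ lies between $e^{-C|\xi|}$ and $e^{C|\xi|}$. By \eqref{pi}, $\|\psi_i\|_{L^1}$ is therefore comparable to $\tau/v_i(a,t)$, and hence to $v_{i'}(a,t)$.\epf

\begin{lemma}\label{flat}
As $s\to\infty$, $\sigma\to0$ and $D^k\phi\to0$ for $1\le k\le6$, locally uniformly in $\xi$. Moreover, $v_i(a,t)\le Ce^{-cs}$ for $i=1,2$.
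\end{lemma}

\pf Let $w=C_3Z-\Delta v-C_2\one$. By \eqref{lap}, \eqref{Z}, \eqref{logb} and \eqref{sub},
$$0\le w\le Cv/\tau,\qquad (Lw)_i\ge2|\nabla v_{i'}|^2/v_{i'}^3 .$$
So $\langle\psi,w\rangle$ is bounded, by \eqref{pi}. Integrating \eqref{green}, we obtain
$$\sum_i\int^\infty\!\!\int\pi_iE|\nabla\phi_{i'}|^2\,d\xi\,ds=\sum_i\int^T\!\!\int_\Omega\psi_i\frac{|\nabla v_{i'}|^2}{v_{i'}^3}\,dx\,dt<\infty .$$
Hence $\int^\infty\!\int_{B_R}|\nabla\phi|^2<\infty$ for each $R$. By \eqref{phi} and \eqref{bounds}, $\nabla\phi$ is uniformly Lipschitz in $(\xi,s)$ for $\xi\in B_R$. So it tends to zero there. Interpolation with \eqref{bounds} gives the same for $D^k\phi$, $2\le k\le6$.

At $\xi=0$ we now have
$$\frac d{ds}\log v_i=-E(1+u_iv_{i'})+o(1),\qquad c\le E\le C .$$
If $v_i\ge v_{i'}$, then $v_{i'}\le C\sqrt\tau$. So the derivative of $\log\max\{v_1,v_2\}$ is at most $-c$ for large $s$. This proves the last claim, and it shows that $g(0,s)\to0$. Then $\sigma(0,s)$ is a bounded solution of $\sigma'=1-e^{-\sigma}+o(1)$. Such a solution tends to zero.\epf

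\section{Asymptotic Behavior at a Quenching Point}

We keep the notation of Section 2.3. Fix $\epsilon\in(0,1)$ with $C_5(3\epsilon+9\epsilon^2)\le1/8$. Write
$$H=H_\epsilon,\qquad|r|_j=\sup_\xi|r|/H^j\quad(j=1,2,3).$$
By Lemma \ref{flat} and \eqref{bounds}, for all large $s$,
\begin{equation}\label{Eb}
2E\le\tfrac98+\tfrac\epsilon4[\xi].
\end{equation}
Also $v_i\le C\min\{1,e^{-cs+C|\xi|}\}$. So there is $\delta>0$ such that
\begin{equation}\label{gb}
|D^kg|\le C\min\{1,e^{-\delta s}H\}\qquad(0\le k\le6).
\end{equation}

We shall use two principles repeatedly. Call a positive function $f(s)$ {\it slow} if $|f'|\le f/4$.

\medskip
\noindent{\bf Property (A).} {\it Consider a time interval on which \eqref{Eb} holds. Let $j\in\{1,2,3\}$, $f>0$ and $f'\ge(\frac54-\frac k2)f$. If $|(\M+\frac k2)r|\le f[\xi]H^j$, and $|r|\le fH^j$ on the parabolic boundary, then $|r|_j\le Cf$.}

\medskip
Indeed, \eqref{weight} and \eqref{Eb} show that $\frac4\epsilon fH^j\one$ is a barrier. For $k\ge3$, any slow $f$ is allowed. On the lateral boundary $H\ge\exp(ce^{s/2})$. In every application below, $|r|$ and $1/f$ are at most $e^{Cs}$, so the lateral condition is automatic.

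\medskip
\noindent{\bf Property (B).} {\it Let $f$ be slow, and let $G$ be a constant symmetric matrix whose eigenvalues have modulus at least $1/2$. If $X$ is bounded on $[s_0,\infty)$, $X'=GX+O(f)$ and $X(s_0)=O(f(s_0))$, then $X=O(f)$.}

\medskip
To see this, integrate the stable part from $s_0$ and the unstable part from infinity. The resulting constant does not depend on $s_0$ or on $\sup|X|$.

Two elementary inequalities will also be used:
\begin{equation}\label{elem}
|r|_j\le|r(0)|+C|\nabla r|_j,\qquad\min\{1,\theta H\}\le C[\xi]/|\log\theta|\quad(0<\theta<\tfrac12).
\end{equation}
Finally, let $J$ be the matrix with $(Jr)_i=(r_1+r_2)/2$. Its eigenvalues are $0$ and $1$.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}.} The inclusion $\Sq\subset\Omega$ is in Lemma \ref{der}. Differentiating \eqref{phi} gives
\begin{equation}\label{Dk}
(\M+\tfrac k2)D^k\phi=R_k-D^kg\qquad(1\le k\le6).
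\end{equation}
Here $R_1=0$. For $k\ge2$, the $i$th component of $R_k$ is a linear combination of terms of two kinds:
$$D^p\phi_i\,D^q\phi_i\quad(p,q\ge2,\ p+q=k+2),\qquad E\,D^{p_1}\sigma\cdots D^{p_l}\sigma\quad(l\ge2,\ p_j\ge1,\ \textstyle\sum p_j=k).$$

{\it Step 1. A slowly varying majorant.} Let $\eta=\min\{1/12,\delta/2\}$, and fix a large $s_*$. For $s\ge s_*$ put
$$N(s)=|\sigma(0,s)|+\sum_{k=1}^6|D^k\phi(s)|_1+e^{-\eta s/2},\qquad\mu(s)=\sup_{s'\ge s_*}e^{-\eta|s-s'|}N(s').$$
By Lemma \ref{flat} and \eqref{bounds}, $N$ and $\mu$ tend to zero. We have $|\mu'|\le\eta\mu$, so $\mu$, $\mu^2$ and $\mu^3$ are slow. Moreover,
$$|R_k|+|D^kg|\le C\mu H\min\{1,\mu H\},\qquad|D^kg|\le C\mu^3H .$$
Property (A) gives
\begin{equation}\label{high}
|D^k\phi|_2\le C\mu^2,\qquad|D^k\phi|_1=o(\mu)\qquad(3\le k\le6).
\end{equation}
For the second estimate, let $\theta>0$ be arbitrary. By \eqref{elem}, the right side of \eqref{Dk} is at most $\theta\mu[\xi]H$ from some time on. So we may take $f=\theta\mu+C_\theta e^{-s/4}$.

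{\it Step 2. The low order Taylor coefficients.} In this step and the next, the differential equations are evaluated at $\xi=0$. Let $A(s)=D^2\sigma(0,s)$. By \eqref{Dk} and \eqref{high},
$$(\nabla\phi)'=(J-\tfrac12)\nabla\phi+O(\mu^2),\qquad(D^2\phi)'=(J-1)D^2\phi+O(\mu^2).$$
Apply Property (B) to $\nabla\phi$ and to $D^2(\phi_1-\phi_2)$, and add the two components of the second equation. This gives
\begin{equation}\label{low}
\nabla\phi(0,s)=O(\mu^2),\qquad D^2\phi_i(0,s)=\tfrac12A+O(\mu^2),\qquad A'=O(\mu^2).
\end{equation}
Now \eqref{phi} shows that $X=\sigma+\bar d\tr A$ satisfies $X'=X+O(\mu^2)$. It also gives an equation for $\phi_1-\phi_2$. We conclude that
\begin{equation}\label{zero}
\sigma(0,s)=-\bar d\tr A+O(\mu^2),\qquad(\phi_1-\phi_2)'(0,s)=\gamma\bar d\tr A+O(\mu^2).
\end{equation}

By \eqref{elem} and \eqref{high}--\eqref{zero}, for each $\theta>0$ there is $s_\theta$ such that
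$$N\le C(|A|+e^{-\eta s/2})+\theta\mu,\qquad|A'|\le\theta\mu\qquad(s\ge s_\theta).$$
For $s,s'\ge s_\theta$, the second inequality gives $|A(s')|\le|A(s)|+\theta\eta^{-1}e^{\eta|s-s'|}\mu(s)$. Inserting both in the definition of $\mu$, we get
$$\mu\le C(|A|+e^{-\eta s/2})+C\theta\mu+C_\theta e^{-\eta s}.$$
Taking $\theta$ small, we obtain
\begin{equation}\label{mu}
\mu\le C(|A|+e^{-\eta s/2}).
\end{equation}

{\it Step 3. The Riccati equation.} Each term of $R_6$ has either three or more differentiated factors, or a factor of order at least three. So $|R_6|\le C\mu^3H^3$. Property (A) gives $D^6\phi(0,s)=O(\mu^3)$.

At the origin, the only terms of $R_4$ that are not $O(\mu^3)$ are those of the form $E\,D^2\sigma D^2\sigma$. Put $(A\odot A)_{jklp}=A_{jk}A_{lp}+A_{jl}A_{kp}+A_{jp}A_{kl}$. Then
$$(D^4\phi)'=(J-2)D^4\phi-\tfrac12(A\odot A)\one+O(\mu^3).$$
Since $(A\odot A)'=O(\mu^3)$, the function $X=D^4\phi+\frac12(A\odot A)\one$ satisfies $X'=(J-2)X+O(\mu^3)$. So $X=O(\mu^3)$. Taking a trace,
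$$\Delta D^2\phi_i(0,s)=-\tfrac12(\tr A)A-A^2+O(\mu^3).$$
Now add the two components of \eqref{Dk} with $k=2$:
$$A'=\sum_id_i\big[\Delta D^2\phi_i+2(D^2\phi_i)^2\big]+(2E-1)A+O(\mu^3).$$
The sum equals $-\bar d(\tr A)A-\bar dA^2+O(\mu^3)$. By \eqref{zero}, $2E-1=\bar d\tr A+O(\mu^2)$. Therefore
\begin{equation}\label{ric}
A'=-\bar dA^2+O(\mu^3).
\end{equation}

{\it Step 4. Conclusion.} We claim that for some orthogonal projection $P$,
\begin{equation}\label{AP}
\bar dA=P/s+O(s^{-3/2}),\qquad\mu\le C/s,\qquad\text{and}\quad\mu\le Ce^{-\eta s/2}\ \text{ if }P=0 .
\end{equation}
If $|A|<e^{-\eta s/2}$ for all large $s$, this holds with $P=0$, by \eqref{mu}.

Otherwise $|A|\ge e^{-\eta s/2}$ at arbitrarily large times. While this inequality holds, $|A'|\le C|A|^2=o(|A|)$. So it persists, and $\mu\le C|A|$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\bar dA$, and let $\alpha=\max|\lambda_j|$. By \eqref{ric} and Weyl's inequality,
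$$\lambda_j'=-\lambda_j^2+O(\alpha^3).$$
Thus $\lambda_1+\lambda_n$ eventually decreases strictly. It tends to zero, so it is positive. Hence $\alpha=\lambda_n$, and the equation for $\lambda_n$ gives $\alpha\sim1/s$.

The bounded functions $\beta_j=s\lambda_j$ now satisfy
$$s\beta_j'=\beta_j-\beta_j^2+O(1/s).$$
For large $s$, any level other than $0$ and $1$ can be crossed in only one direction. So $\beta_j$ converges, and its limit is $0$ or $1$. In the time variable $\log s$, the linearizations at these limits have coefficients $1$ and $-1$. Hence the error is $O(s^{-1/2})$. The matrix $\tilde A=s\bar dA$ therefore satisfies $s\tilde A'=\tilde A-\tilde A^2+O(1/s)=O(s^{-1/2})$. This proves \eqref{AP}, with $P\neq0$ because $\beta_n\to1$.

Taylor's formula and \eqref{high}--\eqref{zero} give $\sigma=\frac12A\xi\cdot\xi-\bar d\tr A+O(s^{-2})$ for bounded $\xi$. This is \eqref{prod}. Also $(\phi_1-\phi_2)'(0,s)=m\gamma/s+O(s^{-3/2})$, and $\nabla(\phi_1-\phi_2)=O(s^{-2})$ for bounded $\xi$. Integration gives \eqref{ratio}.\epf

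\section{Proof of the Pontryagin Maximum Principle}

Here $\rho>0$. For $\varphi\in L^1(\Omega)^2$, define $B^*\varphi\in U$ by $(B^*\varphi,h)_U=\langle\varphi,h\rangle$ for all $h\in U$. Then $B^*\varphi=0$ if and only if $\varphi=0$ in $\omega$.

\begin{lemma}\label{rigid}
Let $\varphi$ and $\psi>0$ solve \eqref{adj} on $(0,t_0)$. If $B^*\varphi(t)$ is a multiple of $B^*\psi(t)$ for a.e.\ $t$, then $\varphi$ is a constant multiple of $\psi$.
\end{lemma}

\pf We have $\varphi=c(t)\psi$ in $\omega\times(0,t_0)$. Both functions are classical solutions, so $0=L^*(c\psi)=-c'\psi$ there. Hence $c$ is constant, and both components of the solution $\varphi-c\psi$ vanish in $\omega\times(0,t_0)$.

Such a solution vanishes identically, by unique continuation. Indeed, the Carleman estimates of \cite{FI} for the operators $\partial_t+d_i\Delta$ hold with a common weight. One adds them and absorbs the coupling terms, which are bounded on compact time intervals.\epf

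\noindent{\bf Proof of Theorem \ref{T2}.}

{\it Step 1. The maximum condition.} Let $a\in\Sq$ and $\psi=\psi^a$. By Lemmas \ref{mult} and \ref{flat}, $\|\psi(t)\|_{L^1}\to0$. Let $\tilde u\in\mathcal U_\rho$ agree with $u$ after some time $t_0<T$. By optimality its state $\tilde y$ exists on $[0,T)$, and $w=\tilde y-y$ is bounded. So $\langle\psi(t),w(t)\rangle\to0$ as $t\to T$. By \eqref{convex} and \eqref{green},
\begin{equation}\label{ident}
\int_0^{t_0}\langle\psi,u-\tilde u\rangle\,dt=\int_0^T\langle\psi,\mathcal R(w)\rangle\,dt\ge0 .
\end{equation}
This proves \eqref{max}. Since $\psi>0$, we have $B^*\psi\ne0$. Hence
\begin{equation}\label{feedback}
u(t)=\rho\,B^*\psi(t)/\|B^*\psi(t)\|_U\qquad\text{for a.e. }t\in(0,T).
\end{equation}

{\it Step 2. Uniqueness of the adjoint state and of the quenching point.} Let $\varphi$ satisfy \eqref{adj}--\eqref{max}. Equality in the Cauchy--Schwarz inequality makes $B^*\varphi(t)$ a multiple of $u(t)$. By \eqref{feedback} and Lemma \ref{rigid}, $\varphi$ is a multiple of $\psi$.

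Step 1 applies to every $a'\in\Sq$. So $\psi^{a'}=c\psi^a$. Lemma \ref{mult} then gives $\delta_{a'}=c\delta_a$, so $a'=a$.\epf

Identity \eqref{ident} also contains a second order condition.

\begin{lemma}\label{second}
Let $t_0\in(0,T)$. For $\zeta_0\in C_0(\Omega)^2$, let $\zeta$ solve $L\zeta=0$ with $\zeta(t_0)=\zeta_0$ and zero boundary values. Put $r_i=e^{-s/2}\zeta_i/v_i$. Then
\begin{equation}\label{L2}
\int^\infty\!\!\int_{B_R}|r|^2\,d\xi\,ds<\infty\qquad\text{for every }R
\end{equation}
holds for all $\zeta_0$ in a dense subset of the hyperplane $\{\zeta_0\in C_0(\Omega)^2;\ \langle\psi(t_0),\zeta_0\rangle=0\}$.
\end{lemma}

\pf Let $h\in L^\infty(0,t_0;U)$ satisfy $(h(t),u(t))_U=0$ a.e., and extend it by zero. By \eqref{feedback}, $\langle\psi(t),h(t)\rangle=0$. Let $\zeta^h$ solve $L\zeta^h=h$ with zero initial and boundary values. Then $\langle\psi(t_0),\zeta^h(t_0)\rangle=0$.

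On $(0,T)$, consider the admissible controls
$$\tilde u=\rho\,\frac{u+\theta h}{\|u+\theta h\|_U}=u+\theta h+O(\theta^2).$$
For them the left side of \eqref{ident} is $O(\theta^2)$. As $\theta\to0$, $w/\theta\to\zeta^h$ uniformly on compact subintervals of $[0,T)$. Divide \eqref{ident} by $\theta^2$ and use Fatou's lemma. We obtain
$$\sum_i\int^\infty\!\!\int\pi_iE\,r_{i'}^2\,d\xi\,ds=\sum_i\int^T\!\!\int_\Omega\psi_i\frac{(\zeta^h_{i'})^2}{v_{i'}^3}\,dx\,dt<\infty .$$
By \eqref{pi} and \eqref{bounds}, \eqref{L2} holds for $\zeta_0=\zeta^h(t_0)$.

It remains to show that the linear space of these data is dense in the hyperplane. Let a vector measure annihilate it, and let $\varphi$ solve \eqref{adj} backward from this measure at $t_0$. Then $\varphi$ is bounded in $L^1$, and $\int_0^{t_0}(B^*\varphi,h)_U\,dt=0$ for every $h$ as above. Take for $h(t)$ the component of $B^*\varphi(t)$ orthogonal to $u(t)$. It follows that this component vanishes. By Lemma \ref{rigid}, the measure is a multiple of $\psi(t_0)\,dx$. The Hahn--Banach theorem completes the proof.\epf

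\section{Proof of the Logarithmic Law}

\subsection{The rank for an optimal control}

By \eqref{LM}, the function $r$ of Lemma \ref{second} vanishes on the lateral boundary and solves
\begin{equation}\label{req}
(\M+\tfrac12)r=gr,\qquad\text{where }(gr)_i=g_ir_i .
\end{equation}
Put $b(s)=\nabla(r_1+r_2)(0,s)$.

\begin{lemma}\label{lin}
There is $C$ such that the following holds for all large $s_0$. Let $r$ solve \eqref{req} for $s\ge s_0-1$, with zero boundary values and $|r(\cdot,s_0-1)|\le[\xi]$. If \eqref{L2} holds, then
\begin{equation}\label{best}
|(I-P)b(s)|\le C\big(s^{-1/2}+e^{-(s-s_0)/4}\big)\qquad(s\ge s_0).
\end{equation}
\end{lemma}

\pf Constants in this proof are independent of $r$ and $s_0$.

{\it Step 1. Boundedness.} The maximum principle gives $|r|\le Ce^{C(s-s_0)}[\xi]$. By local estimates on cylinders of radius $\sqrt\tau$, the same bound holds for $D^kr$, $k\le5$, when $s\ge s_0$.

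By \eqref{L2} and local estimates, $r\to0$ in $C^1(B_R)$ for every $R$. In particular $b\to0$. Outside a large ball, $H\one$ is a supersolution of \eqref{req}, by \eqref{weight}. So $|r|_1$ is bounded in time. By local estimates again,
$$\nu=1+\sup_{s\ge s_0}\sum_{k=0}^5|D^kr(s)|_1<\infty .$$
Define the slow functions
$$f_0=e^{-(s-s_0)/4},\qquad f_1=\nu/s+f_0,\qquad f_2=\nu/s^2+f_0 .$$

{\it Step 2. First estimates.} We have $(\M+\frac{k+1}2)D^kr=\tilde R_k+D^k(gr)$. Here $\tilde R_k$ is a linear combination of the terms
$$D^p\phi_i\,D^qr_i\quad(p\ge2,\ q\ge1,\ p+q=k+2),\qquad D^pE\,D^q(r_1+r_2)\quad(p\ge1,\ p+q=k).$$
By \eqref{high} and \eqref{AP}, $D^p\phi$ and $D^pE$ are $O(\min\{1,H/s\})$ for $1\le p\le6$, and $O(H^2/s^2)$ for $3\le p\le6$. By \eqref{gb}, the derivatives of $g$ satisfy both bounds. Property (A) and \eqref{elem} give
\begin{equation}\label{rhigh}
|D^kr|_2\le Cf_1,\qquad|D^kr|_1\le C(\nu/\log s+f_0)\qquad(2\le k\le5).
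\end{equation}
At the origin, $r'=(J-\frac12)r+O(f_1)$ and $(\nabla r)'=(J-1)\nabla r+O(f_1)$. By Property (B),
\begin{equation}\label{rlow}
r(0,s)=O(f_1),\qquad\nabla r_i(0,s)=\tfrac12b+O(f_1),\qquad b'=O(f_1).
\end{equation}

{\it Step 3. The equation for $b$.} A term of $\tilde R_k$ with $p\ge3$ or $q\ge2$ is $O(f_2H^3)$. This covers all terms of $\tilde R_5$, so $D^5r(0,s)=O(f_2)$ by Property (A). In $\tilde R_3$ it leaves only the terms $D^2E\,\nabla(r_1+r_2)$, and $D^2E(0,s)=-\frac12A+O(s^{-2})$. Put $(A\odot b)_{jkl}=A_{jk}b_l+A_{jl}b_k+A_{kl}b_j$. At the origin,
$$(D^3r)'=(J-2)D^3r-\tfrac12(A\odot b)\one+O(f_2),\qquad(A\odot b)'=O(f_2).$$
Property (B) gives $D^3r_i(0,s)=-\frac12A\odot b+O(f_2)$. Hence $\Delta\nabla r_i(0,s)=-\frac12(\tr A)b-Ab+O(f_2)$. Now add the two components of the equation with $k=1$, and use \eqref{low}, \eqref{zero} and \eqref{rlow}:
$$b'=\sum_id_i\big[\Delta\nabla r_i+2D^2\phi_i\nabla r_i\big]+(2E-1)b+O(f_2)=-\bar dAb+O(f_2).$$
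By \eqref{AP},
\begin{equation}\label{beq}
b'=-Pb/s+O(\nu s^{-3/2}+f_0).
\end{equation}

Since $P\ge0$, this gives $|b|\le C+C\nu s_0^{-1/2}$. With \eqref{elem}, \eqref{rhigh} and \eqref{rlow}, we obtain $\nu\le C+C\nu/\log s_0$. So $\nu\le C$ when $s_0$ is large. Finally, apply $I-P$ to \eqref{beq} and integrate from $s$ to infinity. This gives \eqref{best}.\epf

\begin{lemma}\label{rank1}
If $\rho>0$, then $P=I$.
\end{lemma}

\pf Suppose that $Pe=0$ for a unit vector $e$. Let $s_0$ be large, and let $t_0$ correspond to $s_0-1$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $a$. Let $r$ solve \eqref{req} with zero boundary values and
$$r(\xi,s_0-1)=\chi(x)(c_0+e\cdot\xi)\one .$$
We choose $c_0=c_0(s_0)$ so that $\int\pi\cdot r\,d\xi=0$ at $s_0-1$. By \eqref{pi}, $c_0$ stays bounded as $s_0\to\infty$.

The corresponding $\zeta_0$ lies in the hyperplane of Lemma \ref{second}. For fixed $s$, the vector $b(s)$ depends continuously on $\zeta_0\in C_0(\Omega)^2$. By density and Lemma \ref{lin}, \eqref{best} holds for this $r$, with a constant independent of $s_0$.

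Let $s_0\to\infty$ along a sequence on which $c_0\to c_\infty$. We have $|r|\le Ce^{C(s-s_0)}[\xi]$. By Lemma \ref{flat} and local estimates, $r(\cdot,s_0-1+\theta)$ converges locally in $C^1$, for each $\theta>0$. The limit is the solution of linear growth of
$$\partial_\theta r_i=\A_ir_i+(Jr)_i-\tfrac12r_i,\qquad r|_{\theta=0}=(c_\infty+e\cdot\xi)\one .$$
This solution is $(c_\infty e^{\theta/2}+e\cdot\xi)\one$. So \eqref{best} gives $2\le C\exp(-\theta/4)$ for every $\theta\ge1$, which is impossible.\epf

\subsection{The rank in a ball without control}

\begin{lemma}\label{rank2}
In case {\rm(ii)} of Theorem \ref{T3}, the center of the ball belongs to $\Sq$, and $P=I$ there.
\end{lemma}

\pf Take the center to be $0$. The solution is radial. Since $y>0$ in $\Omega$ for $t>0$, Hopf's lemma gives $\partial_{x_1}v_i>0$ on $\partial\Omega\cap\{x_1>0\}$. The maximum principle in the half ball then gives $\partial_{x_1}v_i>0$ for $x_1>0$ and $t>0$. So $0\in\Sq$. By symmetry, $P=0$ or $P=I$.

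The function $\partial_{\xi_1}\phi$ is a positive solution of $(\M+\frac12)r=0$ in $\{\xi_1>0\}$. By symmetry and Lemma \ref{flat}, on each $B_R$ we have $\nabla\phi_i=o(1)\xi$ and $2E=1+o(1)$. Hence, by \eqref{bump}, for $\xi_1>0$,
$$-\big[(\M+\tfrac12)(\xi_1\Gamma_R\one)\big]_i=\xi_1\big[d_i\Delta_{n+2}\Gamma_R-(\tfrac12+o(1))\xi\cdot\nabla\Gamma_R+o(1)\Gamma_R\big]\ge-\tfrac\eta4\xi_1\Gamma_R,$$
provided that first $R$ and then $s$ is large. Comparison, with Hopf's lemma at the starting time, gives $\partial_{\xi_1}\phi_i\ge ce^{-\eta s/4}\xi_1\Gamma_R$. By \eqref{AP}, this excludes $P=0$.\epf

\subsection{The profile}

\begin{lemma}\label{prof}
Let $\rho\ge0$ and $a\in\Sq$. If $P=I$ at $a$, then \eqref{profile} holds. In particular, $a$ is isolated in $\Sq$.
\end{lemma}

\pf Fix a large $K$. In the region $|x-a|\le K\sqrt\tau$ we have $\Theta\sim\tau$, so \eqref{profile} follows from Theorem \ref{T1}. For $x\ne a$, define $s_0$ by $|x-a|e^{s_0/2}=K$. It remains to treat $s\ge s_0$. Below, $o(1)$ refers to $x\to a$ with $K$ fixed, and $C$ is independent of $K$.

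{\it Step 1. The range $s_0\le s\le s_1:=s_0+\frac54\log s_0$.} Use similarity variables centered at $x$. They differ from the old ones by a translation of length at most $Ks_0^{5/8}$. Equations \eqref{phi} and \eqref{Dk} keep their form, and \eqref{gb} gives $|D^kg|\le e^{-\delta s_0/2}H$. Put $Y=e^{\sigma(0,s)}-1$. By Section 3, for $x$ close to $a$,
$$|\nabla\phi|_1\le\frac{C_K}{s_0}\ \text{ on }[s_0-1,s_0],\qquad|D^2\phi(s_0)|_2\le\frac C{s_0},\qquad Y(s_0)=\frac1{s_0}\Big(\frac{K^2}{2\bar d}-n+o(1)\Big).$$

Since $E\le C$, inequality \eqref{Eb} holds as long as $Y\ge0$ and $|\nabla\phi|_1$ is below a fixed small number. We work on the largest interval starting at $s_0$ and contained in $[s_0,s_1]$ where these two conditions hold. Let
$$f=s_0^{-1}e^{3(s-s_0)/4}\le s_0^{-1/16}.$$
Property (A) with $k=1$ gives $|\nabla\phi|_1\le C_Kf$. Local estimates for \eqref{Dk} with $k=1$ give $|D^2\phi|_1\le C_Kf$. So $|R_2|\le C_Kf^2H^2$. Property (A) with $k=2$ then gives
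$$|D^2\phi|_2\le\mathcal E:=Cs_0^{-1}e^{(s-s_0)/4}+C_Kf^2 .$$
At the origin, \eqref{phi} becomes
$$Y'=Y+O(\mathcal E)(1+Y),\qquad(\phi_1-\phi_2)'=O(\mathcal E).$$
We have $\int_{s_0}^{s_1}\mathcal E\,ds=o(1)$ and $\int_{s_0}^{s_1}e^{-(s-s_0)}\mathcal E\,ds\le(C+o(1))/s_0$. Hence $\phi_1-\phi_2$ changes by $o(1)$ at the origin, and
$$Y(s)=e^{s-s_0}\frac{K^2}{2\bar ds_0}\big(1+O(K^{-2})+o(1)\big).$$
Thus $Y>0$ and $|\nabla\phi|_1=o(1)$, so the interval is all of $[s_0,s_1]$.

Now $v_1v_2=2\tau(1+Y)$ at $x$, and $s_0\sim2|\log|x-a||\sim|\log\Theta|$. This proves \eqref{profile} in the present range, up to a factor $1+O(K^{-2})$.

{\it Step 2. The range $s\ge s_1$.} Let $\hat t$ correspond to $s_1$, and put $\hat\tau=e^{-s_1}$. Since $Y(s_1)\to\infty$, we have $\Theta(x,t)\sim\Theta(x,\hat t)$ for $t\ge\hat t$. So it suffices to show that $v_i(x,t)\sim v_i(x,\hat t)$, uniformly for $t\ge\hat t$.

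Fix $R$. By Step 1, $v_i(\cdot,\hat t)=(1+o(1))v_i(x,\hat t)$ on $B(x,R\sqrt{\hat\tau})$. At similarity time $s_1-1$, condition \eqref{big} holds for all centers in this ball, with $\Lambda\to\infty$. By Lemma \ref{noq},
$$\int_{\hat t}^T\sup_{B(x,R\sqrt{\hat\tau})}Q\,dt=o(1).$$
Use \eqref{pot} to compare $v_i$ with the Dirichlet heat flow in this ball, and then let $R\to\infty$. This gives $v_i(x,t)\ge(1-o(1))v_i(x,\hat t)$.

For the reverse inequality, note that $\partial_tv_i-d_i\Delta v_i\le C$ in $\Omega$ and $v_i(\cdot,\hat t)\le e^{C|\xi|}v_i(x,\hat t)$. The Gaussian upper bound for the heat kernel gives
$$v_i(x,t)\le(1+o(1))v_i(x,\hat t)+C\hat\tau,$$
where the last term also covers the boundary values. By Step 1, $\hat\tau=o(v_i(x,\hat t))$.

Since $K$ is arbitrary, \eqref{profile} follows. It bounds $v_1$ and $v_2$ below near each point $x\ne a$ close to $a$. So $a$ is isolated in $\Sq$.\epf

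\noindent{\bf Proof of Theorem \ref{T3}.} In case (i), combine Theorem \ref{T2} with Lemmas \ref{rank1} and \ref{prof}. In case (ii), Lemmas \ref{rank2} and \ref{prof} give \eqref{profile} at the center, which is therefore isolated in $\Sq$. Since $v_1$ and $v_2$ are radially nondecreasing, there is no other quenching point.\epf

\begin{thebibliography}{99}\small
\bibitem{Ar} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa, 22 (1968), 607--694.
\bibitem{De} K. Deng, Blow-up rates for parabolic systems, Z. Angew. Math. Phys., 47 (1996), 132--143.
\bibitem{PQR} A. de Pablo, F. Quir\'os and J. D. Rossi, Nonsimultaneous quenching, Appl. Math. Lett., 15 (2002), 265--269.
\bibitem{FG} S. Filippas and J.-S. Guo, Quenching profiles for one-dimensional semilinear heat equations, Quart. Appl. Math., 51 (1993), 713--729.
\bibitem{FK} S. Filippas and R. V. Kohn, Refined asymptotics for the blowup of $u_t-\Delta u=u^p$, Comm. Pure Appl. Math., 45 (1992), 821--869.
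\bibitem{FL} S. Filippas and W. Liu, On the blowup of multidimensional semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 10 (1993), 313--344.
\bibitem{FM} A. Friedman and B. McLeod, Blow-up of positive solutions of semilinear heat equations, Indiana Univ. Math. J., 34 (1985), 425--447.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GNZ} T.-E. Ghoul, V. T. Nguyen and H. Zaag, Blowup solutions for a reaction-diffusion system with exponential nonlinearities, J. Differential Equations, 264 (2018), 7523--7579.
\bibitem{HV} M. A. Herrero and J. J. L. Vel\'azquez, Blow-up behaviour of one-dimensional semilinear parabolic equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 10 (1993), 131--189.
\bibitem{HNW} T. Y. Hou, V. T. Nguyen and Y. Wang, $L^2$-based stability of blowup with log correction for semilinear heat equation, preprint, 2024.
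\bibitem{Ka} H. Kawarada, On solutions of initial-boundary problem for $u_t=u_{xx}+1/(1-u)$, Publ. Res. Inst. Math. Sci., 10 (1975), 729--736.
\bibitem{LS} K. Le Balc'h and Ph. Souplet, Blow-up for weakly superlinear heat equations and blow-up controllability of the linear heat equation, arXiv:2606.30279.
\bibitem{LN} H.-L. Liao and V. T. Nguyen, Nonradial quenching profile for a MEMS model, arXiv:2510.15246.
\bibitem{Li} G. M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.
\bibitem{Lin} P. Lin, Quenching time optimal control for some ordinary differential equations, arXiv:1209.0784; J. Appl. Math., 2014, Article 127809. Numbering refers to the arXiv version.
\bibitem{LW1} P. Lin and G. Wang, Blowup time optimal control for ordinary differential equations, SIAM J. Control Optim., 49 (2011), 73--105.
\bibitem{LW2} P. Lin and G. Wang, Some properties for blowup parabolic equations and their application, J. Math. Pures Appl., 101 (2014), 223--255.
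\bibitem{LoW} H. Lou and W. Wang, Optimal blowup time for controlled ordinary differential equations, ESAIM Control Optim. Calc. Var., 21 (2015), 815--834.
\bibitem{LWX} H. Lou, J. Wen and Y. Xu, Time optimal control problems for some non-smooth systems, arXiv:1309.5800.
\bibitem{MaZ} N. Masmoudi and H. Zaag, Blow-up profile for the complex Ginzburg--Landau equation, J. Funct. Anal., 255 (2008), 1613--1666.
\bibitem{MZ} F. Merle and H. Zaag, Reconnection of vortex with the boundary and finite time quenching, Nonlinearity, 10 (1997), 1497--1550.
\bibitem{ST} Ph. Souplet and S. Tayachi, Single-point blow-up for parabolic systems with exponential nonlinearities and unequal diffusivities, arXiv:1510.02505.
\bibitem{Ve} J. J. L. Vel\'azquez, Classification of singularities for blowing up solutions in higher dimensions, Trans. Amer. Math. Soc., 338 (1993), 441--464.
\bibitem{ZW} S. Zheng and W. Wang, Non-simultaneous versus simultaneous quenching in a coupled nonlinear parabolic system, Nonlinear Anal., 69 (2008), 2274--2285.
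\end{thebibliography}
\end{document}
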